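# The Size of Relaxed Synthetic Data: An All-or-Nothing Law for Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relaxed Adaptive Projection mechanism stores its answers in a *relaxed* synthetic dataset, whose rows are real vectors instead of records. We ask how many rows this saves. For the $k$-way marginals of $d$ binary features, with fixed $k\ge3$, we show that $N$ rows that are product distributions have worst-case average error $\Theta(\min\{N^{-1/2},\,d^{k/2}/N\})$ for every $N$. This is also the error of $N$ ordinary records. We then let rows be signed and exceed the norm of a record by a factor $1+\eta$. For odd $k$, the error stays at the same order until $N$ reaches about $\min\{d^{k-1}/\eta^2,\ d^{k-1/2}/\eta\}$, and then becomes exactly zero. We locate this threshold up to constants when $\eta$ is constant or $O(1/\log^2 d)$, and up to logarithmic factors in between. For an arbitrary workload of odd order, we show that its density controls the number of rows needed for exact answers.

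## 1 Introduction

Many private query release algorithms publish their answers in the form of a small dataset. The Relaxed Adaptive Projection (RAP) mechanism of Aydore et al. [1] uses $N$ rows of real numbers, written in the one-hot coordinates of the data. A $k$-way marginal is evaluated by multiplying $k$ entries of each row and averaging over the rows. RAP optimizes these entries over the cube $[-1,1]^{d'}$, where $d'$ is the one-hot dimension, and applies SparseMax to turn each row into a product distribution. The number of rows, called $n'$ in [1], sets the cost of the optimization.

The accuracy theorem of [1] charges $O(1/\sqrt N)$ for using only $N$ rows. This term comes from a sampling argument, which applies equally to ordinary records. One might expect relaxed rows to do much better. A single relaxed row represents any product distribution exactly, whereas some product distributions require $\Omega(d^k)$ records [10]. Moreover, $N$ relaxed rows have $\Theta(Nd)$ continuous parameters, which suggests that $d^{k-1}$ rows could match all $\Theta(d^k)$ marginals. How many rows does relaxation actually save?

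### 1.1 Our Contributions

Fix $k\ge3$ and define
$$\alpha(N)=\min\Big\{\frac1{\sqrt N},\ \frac{d^{k/2}}N\Big\},\qquad N^*(\eta)=\min\Big\{\frac{d^{k-1}}{\eta^2},\ \frac{d^{k-1/2}}{\eta}\Big\},\qquad N^*(0)=\infty .$$

Our first result is that **product distributions save only a constant factor**. For every $N$, the best worst-case average error is $\Theta(\alpha(N))$, whether the rows are records or product distributions. This remains true long after the rows have more parameters than there are queries.

Our second result is that **a slightly larger domain gives exact answers**. Say that a row has *overshoot* $\eta$ if the block of each feature has $\ell_1$ norm at most $1+\eta$, with negative entries allowed. For odd $k$ and $0<\eta\le1$, every dataset is matched exactly by $O(N^*(\eta))$ such rows. This covers the 3-way and 5-way marginals used in [1].

The two results meet. For small $\eta$ and $N\le cN^*(\eta)$, overshoot gives no improvement over $\alpha(N)$ beyond a constant. For example, take $k=3$ and one percent of overshoot. Then $O(d^2)$ rows suffice for zero error. The same number of product distributions has error $\Theta(1/d)$, and no number of them matches every dataset.

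The upper bound corrects a sample by a single linear step, and then realizes that step exactly using a few extra rows. The lower bound uses datasets of Hadamard codewords. Some of the marginals perform a linearity test, which forces the relaxed rows to be close to codewords. Rows that are codewords can only produce integer counts, and we show that their deviations from codewords have too little metric entropy to imitate half-integer counts.

Our results concern what relaxed datasets can represent. They do not show that gradient descent finds these representations. The exact representation result for all $k$-way marginals is proved only for odd $k$.

### 1.2 Additional Related Work

The $N^{-1/2}$ upper bound is Maurey's sampling argument, used in privacy by Blum, Ligett and Roth [4]. Its improvement for $N>d^k$ is a standard consequence of Carathéodory's theorem.

The closest lower bounds are those of Liberty, Mitzenmacher, Thaler and Ullman [13]. They show that sampling is a nearly optimal sketch for marginals with maximum error $\varepsilon$, when $\varepsilon^{-2}$ is at most about $d^{k-2}$. Bit-counting arguments cannot go much beyond $d^{k-1}$ rows, because all the answers can be written in $\tilde O(d^k)$ bits. Our bound for $N\lesssim d^{k-1}$ is a real-valued version of such an argument, and uses a Hadamard construction like Nikolov's [16]. The range $N\gg d^{k-1}$ is where we need a new method. The $\Omega(d^k)$ bound of Karloff and Mansour [10] concerns exact representation by records.

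The linearity test is due to Blum, Luby and Rubinfeld [5], and its Fourier analysis to Bellare et al. [3]. We take the idea of using marginals to test synthetic rows from Ullman and Vadhan [20], who use it to prove computational hardness. Our lower bound is unconditional.

Without any bound on the entries, $\Theta(d^{k-1})$ is the generic rank of a symmetric tensor [2]. Tangent-space arguments are classical in that subject. We need to keep the entries within a factor $1+\eta$ of those of a record, and for this we use a representation in the style of Kashin [11], proved by Mendelson's small-ball method [15].

Boedihardjo, Strohmer and Vershynin construct synthetic data from averaged rows [7], and match marginals exactly by reweighting a sample larger than the number of marginals [8]. Mixtures of product distributions also appear in later private algorithms [14, 19].

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

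### 2.1 Marginals and Relaxed Datasets

For $T\subseteq[p]$, the *product query* $q_T$ on $\mathbb R^p$ is $q_T(x)=\prod_{i\in T}x_i$. Its value on a dataset is its average over the rows. A *workload* $Q$ is a family of $m$ sets of size $k$, and $q(D)\in\mathbb R^m$ is its vector of answers on $D$.

A binary feature has one-hot coordinates $(u_i,v_i)$. With $d$ binary features, the $m=2^k\binom dk$ marginal queries of order $k$ are the products of one coordinate from each of $k$ features. For this workload we use the average error of [1]:
$$\mathrm{err}(D,D')=m^{-1/2}\,\|q(D)-q(D')\|_2 .$$

**Definition 2.1 (Overshoot).** For $\eta\in[0,\infty]$, let
$$\mathcal X^\eta=\{x\in\mathbb R^{2d}:\ |u_i|+|v_i|\le1+\eta\ \text{ for all }i\},\qquad \mathcal E(N,\eta)=\sup_D\ \inf_{D'\in(\mathcal X^\eta)^N}\mathrm{err}(D,D').$$
The supremum is over all finite datasets of records.

The set $\mathcal X^0$ contains all records and all rows produced by SparseMax. The set $\mathcal X^\eta$ is contained in the cube $[-1-\eta,1+\eta]^{2d}$.

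Put $s_i=u_i+v_i$ and $y_i=u_i-v_i$. In these coordinates $\mathcal X^\eta$ is exactly the cube $[-1-\eta,1+\eta]^{2d}$, and records have $s_i=1$ and $y_i=\pm1$. On any set $S$ of $k$ features, the $2^k$ products of $s$'s and $y$'s are obtained from the $2^k$ marginals by a Hadamard matrix. Matching all these products is therefore equivalent to matching all marginals. By Cauchy–Schwarz, the *parity queries* $y_S=\prod_{i\in S}y_i$ satisfy
$$\sum_{|S|=k}\big(y_S(D)-y_S(D')\big)^2\le(4d)^k\,\mathrm{err}(D,D')^2. \tag{1}$$

### 2.2 Tools from Geometry and Probability

We use standard concentration, symmetrization and contraction inequalities [12], together with the following results.

**Lemma 2.2 (Warren's bound, in the form of [9]).** Any $M$ real polynomials of degree at most $k$ in $\ell\le M$ variables realize at most $(8ekM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.

**Lemma 2.3 (Sudakov's inequality [12]).** Let $A\subseteq\mathbb R^M$ be bounded, and let $\omega=\mathbb E\sup_{a\in A}\langle\xi,a\rangle$ for a standard Gaussian vector $\xi$. Then $A$ is covered by at most $\exp(C\omega^2/r^2)$ Euclidean balls of radius $r$.

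**Lemma 2.4 (Boedihardjo [6, Theorem 1.1]).** Let $Z\subseteq[t]^k$ meet every axis-parallel line in at most $b$ points, and let $(\xi_z)_{z\in Z}$ be independent standard Gaussians. Then
$$\mathbb E\sup_{\|v_1\|_2,\dots,\|v_k\|_2\le1}\ \sum_{z\in Z}\xi_z\prod_{g=1}^k v_g(z_g)\ \le\ C(\sqrt b+\log^2t).$$

We also use the fact that a Hamming ball of radius $M/4$ in $\{0,1\}^M$ has at most $2^{0.82M}$ points.

## 3 Correcting a Sample with Relaxed Rows

Our exact representations have two parts. Most rows come from a sample of the data, and the remaining rows cancel its error.

**Sampling.** We use the following standard refinement of independent sampling.

**Lemma 3.1.** Let $D$ be a dataset in $[-1,1]^p$, let $Q$ have $m$ queries, and put $a_N=\sqrt{\min\{N,m+1\}}/N$. There is a random dataset $D_0$ of $N$ rows of $D$, with repetitions allowed, such that $e=q(D)-q(D_0)$ satisfies, for every $T\in Q$,
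$$\mathbb Ee_T^2\le4a_N^2,\qquad \mathbb Ee_T^4\le48a_N^4,\qquad \Pr[|e_T|>\lambda a_N]\le2\exp(-\lambda^2/8).$$

*Proof.* By Carathéodory's theorem, $q(D)=\sum_x\mu_xq(x)$ for a distribution $\mu$ on at most $m+1$ rows of $D$. Take $\lfloor N\mu_x\rfloor$ copies of each $x$. At most $\min\{N,m+1\}$ positions remain. Fill them independently, with probabilities proportional to the fractional parts of $N\mu_x$. Then $Ne_T$ is a sum of at most $\min\{N,m+1\}$ independent mean-zero variables in $[-2,2]$, which gives all three bounds. ∎

**From derivatives to rows.** Call $Q$ *reversible* if some $\sigma\in\{\pm1\}^p$ has $q_T(\sigma)=-1$ for all $T\in Q$. Multiplying a row coordinatewise by $\sigma$ then negates all its answers. Every workload of odd order is reversible. So is every workload whose queries all involve one fixed feature, such as a label.

**Lemma 3.2.** There is a constant $K=K(k)$ with the following property. If $Q$ is reversible and $w,\delta\in[-1,1]^p$, then there are $k+1$ rows in $[-1,1]^p$ whose answer vectors sum to $K^{-1}\nabla q(w)\,\delta$.

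*Proof.* The map $\phi(\tau)=q((w+\tau\delta)/2)$ is a polynomial of degree at most $k$. Lagrange interpolation gives numbers $\lambda_0,\dots,\lambda_k$, depending only on $k$, with
$$2^{-k}\nabla q(w)\,\delta=\phi'(0)=\sum_{l=0}^k\lambda_l\,\phi(l/k).$$
Put $\Lambda=\max_l|\lambda_l|$. Let row $l$ be $(|\lambda_l|/\Lambda)^{1/k}(w+(l/k)\delta)/2$, multiplied by $\sigma$ if $\lambda_l<0$. Since $q$ is homogeneous of degree $k$, the claim holds with $K=2^k\Lambda$. ∎

**Which errors can be cancelled.** For a multilinear polynomial $f$, let $\|f\|_2$ be the Euclidean norm of its coefficients. This is also its $L_2$ norm on $\{\pm1\}^p$.

**Lemma 3.3.** Let $V$ be a space of multilinear polynomials of degree at most $k-1$, with $\dim V\le B$. Let $w_1,\dots,w_L$ be independent and uniform in $\{\pm1\}^p$, where $L\ge CB$. With probability at least $1-\exp(-cL)$,
$$\sum_{j=1}^L|f(w_j)|\ge cL\|f\|_2\quad\text{for all }f\in V.$$

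*Proof.* Let $\|f\|_2=1$. Bonami's inequality [18] gives $\mathbb Ef^4\le9^{k-1}$. By the Paley–Zygmund inequality, $\Pr[|f|\ge1/2]\ge\beta:=(9/16)\,9^{1-k}$. Thus $\psi(x)=\min\{|x|,1/2\}$ satisfies $\mathbb E\psi(f)\ge\beta/2$. Symmetrization and contraction give
$$\mathbb E\sup_{f\in V,\ \|f\|_2=1}\Big|\frac1L\sum_j\psi(f(w_j))-\mathbb E\psi(f)\Big|\le4\sqrt{B/L}\le\beta/8 .$$
By the bounded differences inequality, this supremum is at most $\beta/4$ with probability at least $1-\exp(-cL)$. ∎

**Lemma 3.4 (Correction).** Let $Q$ be reversible, let $I\subseteq J\subseteq[p]$, and put $Q'=\{T\in Q:T\subseteq J,\ T\cap I\ne\emptyset\}$. Suppose each $i\in I$ lies in at most $B$ sets of $Q'$, and let $L\ge C(B+\log p)$. For $\pi\in\mathbb R^{Q'}$ define
$$\|\pi\|_I=\sum_{i\in I}\Big(\sum_{T\ni i}\pi_T^2\Big)^{1/2}.$$
Suppose $v\in\mathbb R^Q$ is supported on $Q'$ and $\langle\pi,v\rangle\le cL\|\pi\|_I$ for all $\pi$. Then there are $(k+1)L$ rows in $[-1,1]^p$ whose answer vectors sum to exactly $v$.

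*Proof.* By Lemma 3.3 and a union bound, we can choose $w_1,\dots,w_L$ so that its conclusion holds for every space
$$V_i=\mathrm{span}\{q_{T\setminus\{i\}}:i\in T\in Q'\},\qquad i\in I.$$
Set the coordinates of each $w_j$ outside $J$ to zero. This does not change any polynomial in $V_i$. Consider the compact convex set
$$A=\Big\{\sum_j\nabla q(w_j)\,\delta_j:\ \delta_j\in[-1,1]^p\text{ supported on }I\Big\}.$$
Its elements vanish outside $Q'$. Its support function at $\pi\in\mathbb R^{Q'}$ is
$$\sum_{i\in I}\sum_{j=1}^L\Big|\sum_{T\ni i}\pi_T\,q_{T\setminus\{i\}}(w_j)\Big|\ \ge\ c_0L\|\pi\|_I ,$$
where $c_0$ is the constant of Lemma 3.3. Taking $c=c_0/K$, the separation theorem gives $Kv\in A$. Now apply Lemma 3.2 to each pair $(w_j,\delta_j)$. ∎

**Making room for the correction.** Suppose we reserve $G\le\eta N/2$ of the $N$ rows, where $\eta\le1$. Take a sample $D_0$ of $N_1=N-G\ge N/2$ rows, and multiply each of them by $(N/N_1)^{1/k}\le1+\eta$. The answer vectors of these rows sum to $Nq(D_0)$. To match $q(D)$, it therefore suffices to find
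$$G\text{ rows in }[-1,1]^p\text{ whose answer vectors sum to }Ne,\qquad e=q(D)-q(D_0). \tag{2}$$
This rescaling is the only step that uses overshoot.

## 4 The All-or-Nothing Law

**Theorem 4.1.** Fix $k\ge3$. There are constants $c,C,d_0>0$, depending only on $k$, such that the following hold for all $k$-way marginals of $d\ge d_0$ binary features and every $N\ge1$.

(a) Every dataset is approximated to error $C\alpha(N)$ by $N$ of its own records.

(b) We have $\mathcal E(N,\eta)\ge c\,\alpha(N)$ in each of the following cases:

- $N\le c\,d^{k-1}$ and $\eta\in[0,\infty]$ is arbitrary;
- $0\le\eta\le c/\log^2d$ and $N\le c\,N^*(\eta)$.

(c) If $k$ is odd, $0<\eta\le1$ and $N\ge CN^*(\eta)$, then for every dataset $D$ there is a $D'\in(\mathcal X^\eta)^N$ with $q(D')=q(D)$.

See Appendices A and B for the proof.

Taking $\eta=0$ gives the rate $\Theta(\alpha(N))$ for both records and product distributions. The lower bounds also hold for maximum error, which is at least the average error. For $c/\log^2d<\eta\le1$, the first case of (b) and part (c) locate the threshold within a factor $O(\eta^{-2})$. This factor is constant for constant $\eta$, and is always $O(\log^4d)$.

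Part (c) also applies to the cube $[-1,1]^{d'}$ of [1], up to a known scalar. Dividing the rows by $1+\eta$ places them in that cube, and their answers are then exactly $(1+\eta)^{-k}q(D)$.

**Arbitrary workloads.** The adaptive version of RAP fits only a selected set of queries. Define the *density* of a workload by
$$\Delta(Q)=\max_{J\ne\emptyset}\frac{|\{T\in Q:T\subseteq J\}|}{|J|}.$$

**Theorem 4.2.** Let $Q$ be a reversible workload of $m$ queries of order $k$ on $p$ coordinates. If $0<\eta\le1$ and $N\ge C\Delta(Q)\log^3(2m)/\eta^2$, then every dataset in $[-1,1]^p$ is matched exactly on $Q$ by $N$ rows in $[-1-\eta,1+\eta]^p$. If $N<\Delta(Q)$, then some dataset in $\{0,1\}^p$ is not matched exactly by any $N$ rows in $\mathbb R^p$.

See Appendix C for the proof. The upper bound covers one-hot encodings of arbitrary categorical features.

**Consequences for the projection mechanism.** Consider the nonadaptive version of RAP on a dataset of $n$ records. It adds Gaussian noise of variance $m/(2n^2\rho)$ to each marginal, which gives $\rho$-zCDP, and then solves a least squares problem over relaxed datasets.

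**Corollary 4.3.** Let $\eta\le1$, and suppose that the least squares problem over $(\mathcal X^\eta)^N$ is solved exactly, with output $D'$. Then
$$\big(\mathbb E\,\mathrm{err}(D,D')^2\big)^{1/2}\le\mathcal E(N,\eta)+C\min\Big\{\frac{d^{1/4}}{(n\sqrt\rho)^{1/2}},\ \frac{d^{k/2}}{n\sqrt\rho}\Big\}.$$
Under the conditions of Theorem 4.1(c), the first term is zero. In contrast, for all sufficiently large $n$, every mechanism that outputs $N$ product distributions has error at least $c\,\alpha(N)$ on some dataset of size $n$.

See Appendix D for the proof. Thus, for odd $k$ and constant overshoot, $O(d^{k-1})$ rows give the usual guarantee of the unrelaxed projection mechanism [17] for every $n$. With SparseMax, attaining error $O(d^{k/2}/(n\sqrt\rho))$ requires the number of rows to grow linearly with $n$.

## 5 Conclusion

In the worst case, replacing records by product distributions does not change the order of the error at any dataset size. For marginals of odd order, a small overshoot makes exact answers possible, and at constant overshoot the size suggested by counting parameters is sufficient. The price is that the rows are no longer distributions, so the randomized rounding step of [1] does not apply to them.

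Three questions remain open. We do not know whether Theorem 4.1(c) holds for even $k$, although our proof gives it if each row may be counted with a sign. We do not know whether the scalar $(1+\eta)^{-k}$ can be removed in the cube $[-1,1]^{d'}$. Finally, our lower bound does not cover $k=2$.

## A Proof of Theorem 4.1(a) and (c)

Put $\eta^*(N)=d^{(k-1)/2}\alpha(N)$, so that $\eta^*(N^*(\eta))=\eta$. For $\lambda\ge1$ we have $\alpha(N)/\lambda\le\alpha(\lambda N)\le\alpha(N)/\sqrt\lambda$. Consequently,
$$N\ge\lambda^2N^*(\eta)\ \Rightarrow\ \eta^*(N)\le\eta/\lambda,\qquad N\le N^*(\eta)/\lambda^2\ \Rightarrow\ \eta^*(N)\ge\lambda\eta. \tag{3}$$

Part (a) follows from the second moment bound of Lemma 3.1, since $a_N\le C\alpha(N)$.

For (c), work in the $(s,y)$ coordinates, with $p=2d$. Let $Q$ consist of all products of one coordinate from each of $k$ features. It is reversible because $k$ is odd. It has at most $p^k$ queries, and each coordinate lies in at most $B=p^{k-1}$ of them.

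Set $L=\lfloor\eta N/(2k+2)\rfloor$ and $G=(k+1)L$. Since $\eta N^*(\eta)\ge d^{k-1}$, a large enough constant in (c) ensures both $L\ge C(B+\log p)$ and $L\ge\eta N/(4k+4)$.

By Lemma 3.1, there is a sample of size $N_1=N-G$ whose error satisfies $\sum_Te_T^4\le48p^ka^4$, where $a=a_{N_1}\le C\alpha(N)$. For every $U\subseteq[p]$, Cauchy–Schwarz gives
$$\sum_{T\subseteq U}e_T^2\le|U|^{k/2}(48p^ka^4)^{1/2}\le\gamma^2|U|,\qquad\text{where }\gamma=\sqrt7\,p^{(k-1)/2}a\le C\eta^*(N).$$

Fix $\pi\in\mathbb R^Q$. Order the coordinates so that $b_i=(\sum_{T\ni i}\pi_T^2)^{1/2}$ is nonincreasing in $i$. Put $g_i=(\sum_{T:\max T=i}e_T^2)^{1/2}$. For every $r$,
$$\sum_{i\le r}g_i\le\Big(r\sum_{T\subseteq[r]}e_T^2\Big)^{1/2}\le\gamma r .$$
Grouping queries by their last coordinate and summing by parts, we obtain
$$\langle\pi,e\rangle\le\sum_ib_ig_i\le\gamma\sum_ib_i=\gamma\|\pi\|_{[p]}.$$

By (3), a large enough constant in (c) gives $N\gamma\le cL$. Lemma 3.4, with $I=J=[p]$ and $v=Ne$, now supplies the rows required by (2). All $N$ rows lie in $[-1-\eta,1+\eta]^p$, which is $\mathcal X^\eta$ in these coordinates. ∎

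## B Proof of Theorem 4.1(b)

### B.1 Histograms of Relaxed Datasets

Let $t$ be the largest power of two with $k^2t\le d$, and choose $d_0$ so that $t\ge4$. Let $F=\mathbb F_2^{\log_2t}$ and $\chi_z(a)=(-1)^{\langle z,a\rangle}$. For $f:F\to\mathbb R$, write
$$\hat f(z)=\mathbb E_af(a)\chi_z(a),\qquad |f|_1=\mathbb E_a|f(a)|.$$

Label $k^2t$ of the features by triples $(g,r,a)\in[k]\times[k]\times F$. In our datasets, any feature whose value is not specified is constant. For row $j$ of a dataset, let $f_{j,g,r}(a)$ be the $y$-coordinate of feature $(g,r,a)$, and abbreviate $f_{j,g}=f_{j,g,1}$. Define the *histogram* of a dataset $D'$, relaxed or not, by
$$h_{D'}(z)=\frac1{|D'|}\sum_j\prod_{g=1}^k\hat f_{j,g}(z_g),\qquad z\in F^k .$$
The parity query on the features $(g,1,a_g)$, $g\in[k]$, has value $\sum_zh_{D'}(z)\prod_g\chi_{z_g}(a_g)$. Parseval's identity and (1) therefore give
$$\|h_D-h_{D'}\|_2\le C\,\mathrm{err}(D,D'). \tag{4}$$

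### B.2 Few Rows and Arbitrary Overshoot

Choose an integer $A=A(k)\ge k$ with $(8eA)^k\le2^{A/10}$, and suppose that $AN\le t^{k-1}$. Fix $Y\subseteq F^{k-1}$ of size $AN$. For $\theta\in\{\pm1\}^{Y\times F}$, let $D_\theta$ have one record for each $w\in Y$. This record has $f_g=\chi_{w_g}$ for $g<k$, and $f_k=\theta(w,\cdot)$.

For any dataset, put
$$P_{D'}(w,a)=\frac1{|D'|}\sum_jf_{j,k}(a)\prod_{g<k}\hat f_{j,g}(w_g).$$
Then $P_{D_\theta}(w,a)=\theta(w,a)/(AN)$ for $w\in Y$. Parseval's identity in the last coordinate gives
$$\|h_{D_\theta}-h_{D'}\|_2^2\ge\frac1t\sum_{w\in Y,\,a\in F}\big(P_{D_\theta}(w,a)-P_{D'}(w,a)\big)^2 .$$

If $D'$ has $N$ rows, the $ANt$ numbers $P_{D'}(w,a)$ are polynomials of degree $k$ in $kNt$ of its entries. By Lemma 2.2, they realize at most $(8eA)^{kNt}\le2^{ANt/10}$ sign patterns. Each pattern agrees with at most $2^{0.82ANt}$ choices of $\theta$ on three quarters or more of the positions.

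Hence some $\theta$ disagrees with every pattern on at least $ANt/4$ positions. Each disagreement contributes at least $(AN)^{-2}$ to the sum above. For this $\theta$ and every $D'$, we obtain $\|h_{D_\theta}-h_{D'}\|_2^2\ge1/(4AN)$. By (4), $\mathcal E(N,\infty)\ge c/\sqrt N$. This proves the first case of (b).

### B.3 Many Rows and Small Overshoot

Suppose now that $N\ge t^{k-1}$ and $\eta\le1$.

**The datasets.** Let $b$ be the largest power of two with $b\le t/2$ and $bt^{k-1}\le N$. Choose a subgroup $\Gamma\subset F$ of size $b$, and put
$$Z=\{z\in F^k:z_1+\dots+z_k\in\Gamma\},\qquad M=|Z|=bt^{k-1}.$$
Every axis-parallel line meets $Z$ in a coset of $\Gamma$. We have $\min\{N,t^k\}/2\le M\le N$, so $\sqrt M/N\ge c\,\alpha(N)$.

The *codeword* for $z\in F^k$ is the record in which feature $(g,r,a)$ has $y$-coordinate $\chi_{z_g}(a)$. For $\theta\in\{0,1\}^Z$, let $D_\theta$ contain one codeword for each $z$ with $\theta(z)=1$. Pad it to $2N$ records with copies of the codeword for a fixed $z^*\notin Z$. Then
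$$Nh_{D_\theta}|_Z=\theta/2. \tag{5}$$

**Lemma B.1 (Accurate rows are close to codewords).** For every $\theta$ and every $D'\in(\mathcal X^\eta)^N$, we can write $f_{j,g}=\pm\chi_{z_{j,g}}+\delta_{j,g}$ so that, for each $g$,
$$\frac1N\sum_j|\delta_{j,g}|_1\le C_1\big(\eta+\sqrt t\,\mathrm{err}(D_\theta,D')\big),$$
where $C_1$ depends only on $k$.

*Proof.* Put $R=1+\eta$ and fix $g$. Let $V_j$ be the average of $\prod_rf_{j,g,r}(a_r)$ over all tuples with $a_1+\dots+a_k=0$. Then $V_j\le R^k$, and
$$V_j=\sum_z\prod_{r=1}^k\hat f_{j,g,r}(z)\le R^{k-1}\max_z|\hat f_{j,g}(z)|.$$
Here we applied Cauchy–Schwarz to the factors $r=2,3$ and bounded each later factor by $R$.

Let $z$ attain the maximum, and let $\sigma$ be the sign of $\hat f_{j,g}(z)$. Since $|f_{j,g}|\le R$,
$$|f_{j,g}-R\sigma\chi_z|_1=R-|\hat f_{j,g}(z)|\le\frac{R^k-V_j}{R^{k-1}}\le R^k-V_j .$$
Therefore $|f_{j,g}-\sigma\chi_z|_1\le\eta+R^k-V_j$.

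The mean of $V_j$ over the rows is the mean of $t^{k-1}$ distinct parity queries on $D'$. Each of these queries equals $1$ on $D_\theta$. By (1) and Cauchy–Schwarz, the mean of $V_j$ is at least $1-C\sqrt t\,\mathrm{err}(D_\theta,D')$. Finally, $R^k-1\le C\eta$. ∎

**Lemma B.2 (Such rows have few fractional histograms).** Let
$$\kappa=\frac{c_1M}{N(\sqrt b+\log^2t)},$$
where $c_1=c_1(k)>0$ is sufficiently small. There is a set $\mathcal C\subseteq\mathbb R^Z$ with $|\mathcal C|\le2^{M/10}$ that has the following property. Suppose $D'\in(\mathcal X^\eta)^N$ has a decomposition $f_{j,g}=\pm\chi_{z_{j,g}}+\delta_{j,g}$ with $\frac1N\sum_j|\delta_{j,g}|_1\le\kappa$ for all $g$. Then $Nh_{D'}|_Z$ is within Euclidean distance $\sqrt M/16$ of $\mathcal C+\mathbb Z^Z$.

*Proof.* Substitute $\hat f_{j,g}=\pm\mathbb 1_{z_{j,g}}+\hat\delta_{j,g}$ into the histogram and expand:
$$Nh_{D'}=H+\sum_{g=1}^kU_g+W.$$
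Here $H$ collects the terms with no $\hat\delta$ factor, and is integer-valued. The vector $U_g$ collects the terms whose only $\hat\delta$ factor is in position $g$. The vector $W$ collects the terms with at least two such factors.

Put $r=1/(16(k+1))$. It suffices to cover the possible values of each of $U_1|_Z,\dots,U_k|_Z,W|_Z$ by at most $2^{M/(10(k+1))}$ balls of radius $r\sqrt M$. We then let $\mathcal C$ consist of all sums of one center from each cover.

*The terms $U_g$.* Partition $Z$ into lines in direction $g$, each of which is a coset of $\Gamma$. The translated and normalized characters of $\Gamma$ form an orthonormal basis on each line. Together they form an orthonormal basis of $\mathbb R^Z$ that does not depend on $D'$.

Row $j$ contributes to a single line, where its contribution is
$$z_g\longmapsto\pm\mathbb E_a\,\delta_{j,g}(a)\chi_{z_g}(a).$$
For each $a$, the function $z_g\mapsto\chi_{z_g}(a)$ on that line is $\pm\sqrt b$ times a basis vector. Thus $U_g|_Z$ has $\ell_1$ norm at most $\sqrt b\,\kappa N\le c_1M$ in this basis.

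Round each coefficient toward zero to a multiple of $r$. This moves the vector by at most $r\sqrt M$. For any $x\in(0,1)$, the number of possible results is at most
$$x^{-c_1M/r}\sum_{\nu\in\mathbb Z^M}x^{\|\nu\|_1}=x^{-c_1M/r}\Big(\frac{1+x}{1-x}\Big)^M .$$
Choosing first $x$ and then $c_1$ small enough gives the required bound.

*The term $W$.* Since $|\delta_{j,g}|\le3$ pointwise, we have $\|\hat\delta_{j,g}\|_2\le3$ and $\|\hat\delta_{j,g}\|_2^2\le3|\delta_{j,g}|_1$. Each term that row $j$ contributes to $W$ is a tensor product of $k$ vectors, at least two of which are $\hat\delta$ factors. The product of the norms of these vectors is therefore at most $3^{k-1}\sum_g|\delta_{j,g}|_1$. Summing over terms and rows gives
$$W\in C\kappa N\cdot\mathrm{conv}\{v_1\otimes\dots\otimes v_k:\|v_g\|_2\le1\}.$$
By Lemma 2.4, the restriction of this set to $Z$ has Gaussian width at most $C\kappa N(\sqrt b+\log^2t)=Cc_1M$. Lemma 2.3 covers it by $\exp(Cc_1^2M/r^2)$ balls of radius $r\sqrt M$. This is sufficient when $c_1$ is small. ∎

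**Choosing the hard dataset.** Fix $v\in\mathcal C$. For each $z$, at least one of $0$ and $1/2$ is at distance at least $1/4$ from $v(z)+\mathbb Z$. Call one such value *bad*. If $\theta/2$ is within $\sqrt M/8$ of $v+\mathbb Z^Z$, then it takes the bad value in at most $M/4$ positions. At most $2^{0.82M}$ choices of $\theta$ have this property. Since $|\mathcal C|\le2^{M/10}$, some $\theta$ has $\theta/2$ at distance more than $\sqrt M/8$ from $\mathcal C+\mathbb Z^Z$.

Fix this $\theta$, and assume that $\eta\le\kappa/(2C_1)$. Let $D'\in(\mathcal X^\eta)^N$, and write $\varepsilon=\mathrm{err}(D_\theta,D')$. There are two cases.

If $\varepsilon\le\kappa/(2C_1\sqrt t)$, then Lemmas B.1 and B.2 apply. By (5), $N\|h_{D_\theta}-h_{D'}\|_2\ge\sqrt M/16$. By (4), $\varepsilon\ge c\sqrt M/N$.

Otherwise, using $M=bt^{k-1}$ and $k\ge3$,
$$\varepsilon>\frac{\kappa}{2C_1\sqrt t}=\frac{c_1}{2C_1}\cdot\frac{\sqrt M}{N}\cdot\frac{\sqrt b\;t^{(k-2)/2}}{\sqrt b+\log^2t}\ge c\,\frac{\sqrt M}{N}\cdot\frac{\sqrt t}{1+\log^2t}\ge c\,\frac{\sqrt M}N .$$

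In both cases $\varepsilon\ge c\,\alpha(N)$.

**The range of parameters.** It remains to verify that $\eta\le\kappa/(2C_1)$. We have
$$\kappa\ge\frac{c_1}2\min\Big\{\frac M{N\sqrt b},\ \frac M{N\log^2t}\Big\}.$$
The first term equals $t^{(k-1)/2}\sqrt M/N\ge c\,\eta^*(N)$. If $b<t/2$, then $M>N/2$, so the second term is at least $c/\log^2d$. If $b=t/2$, then $\log^2t\le C\sqrt b$, so the second term is at least a constant times the first. Hence
$$\kappa\ge c\min\{\eta^*(N),\ 1/\log^2d\}.$$
By (3), the hypotheses in the second case of (b) imply $\eta\le\kappa/(2C_1)$ once their constant is small enough. This proves that case for $N\ge t^{k-1}$.

Section B.2 covers $N\le t^{k-1}/A$. If $t^{k-1}/A<N<t^{k-1}$, repeating each row $A$ times shows that $\mathcal E(N,\eta)\ge\mathcal E(AN,\eta)$. We then apply the bound just proved to $AN$, at the cost of a change in constants. ∎

## C Proof of Theorem 4.2

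**Upper bound.** Write $\Delta=\Delta(Q)$, and note that $\Delta\ge1/k$. Discard unused coordinates, so that $p\le km$.

Set $J_1=[p]$. Given $J_l$, let $I_l$ consist of the coordinates in $J_l$ that lie in at most $2k\Delta$ queries contained in $J_l$. Put $J_{l+1}=J_l\setminus I_l$. The average number of such queries per coordinate is at most $k\Delta$, so $|J_{l+1}|\le|J_l|/2$. The process therefore ends after $\ell\le1+\log_2p\le C\log(2m)$ steps. The sets
$$Q_l=\{T\in Q:T\subseteq J_l,\ T\cap I_l\ne\emptyset\}$$
partition $Q$.

Take $L=\lfloor\eta N/((2k+2)\ell)\rfloor$ and $G=(k+1)L\ell$. By Lemma 3.1 and a union bound, some sample of size $N-G$ has $\|e\|_\infty\le C\sqrt{\log(2m)/N}$. For $\pi\in\mathbb R^{Q_l}$,
$$\langle\pi,Ne|_{Q_l}\rangle\le N\|e\|_\infty\sum_{i\in I_l}\sum_{T\ni i}|\pi_T|\le N\|e\|_\infty\sqrt{2k\Delta}\;\|\pi\|_{I_l}.$$
The assumption on $N$ gives both $N\|e\|_\infty\sqrt{2k\Delta}\le cL$ and $L\ge C(2k\Delta+\log p)$. Apply Lemma 3.4 once for each $l$, with $v$ equal to $Ne$ on $Q_l$ and zero elsewhere. The resulting $G$ rows satisfy (2).

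**Lower bound.** Let $J$ attain the density, and consider the $\Delta|J|$ queries contained in $J$. Together with the constant function, they are linearly independent on $\{0,1\}^p$. The answer vectors of finite Boolean datasets are therefore dense in a subset of $\mathbb R^{\Delta|J|}$ with nonempty interior.

The answer vectors of datasets with $N$ real rows form the image of a polynomial map in $N|J|$ variables. If $N<\Delta$, this image lies in the zero set of a nonzero polynomial. That set is closed and has empty interior, so it misses the answer vector of some Boolean dataset. ∎

## D Proof of Corollary 4.3

We follow the usual least squares analysis [17]. Write the noisy answers as $\hat a=q(D)+\varsigma\xi$, where $\xi$ is standard Gaussian and $\varsigma^2=m/(2n^2\rho)$. Let $D^*\in(\mathcal X^\eta)^N$ minimize $\mathrm{err}(D,\cdot)$. Optimality of $D'$ gives
$$\|q(D')-\hat a\|_2\le\|q(D^*)-\hat a\|_2 .$$

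By the triangle inequality, $\|q(D')-q(D)\|_2\le\|q(D^*)-q(D)\|_2+2\varsigma\|\xi\|_2$. The root mean square of $\mathrm{err}(D,D')$ is therefore at most $\mathcal E(N,\eta)+2\varsigma$. This gives the second term of the minimum.

Squaring the optimality inequality instead gives
$$\|q(D')-q(D)\|_2^2\le\|q(D^*)-q(D)\|_2^2+2\varsigma\langle\xi,\,q(D')-q(D^*)\rangle .$$
The term involving $\langle\xi,q(D^*)\rangle$ has mean zero. Since $q$ is affine in the block of each feature, $\langle\xi,q(D')\rangle$ is at most the maximum of $\langle\xi,q(x)\rangle$ over the $4^d$ vertices $x$ of $\mathcal X^\eta$. Each vertex has $\|q(x)\|_2\le2^k\sqrt m$, so this maximum has expectation at most $C\sqrt{md}$. Hence
$$\mathbb E\,\mathrm{err}(D,D')^2\le\mathcal E(N,\eta)^2+\frac{C\sqrt d}{n\sqrt\rho},$$
which gives the first term of the minimum.

For the last claim, take a hard dataset from Theorem 4.1(b) with $\eta=0$. Repeat it as many times as possible within $n$ records, and pad arbitrarily. Its answers change by $o(1)$ as $n\to\infty$. For large $n$, every choice of $N$ product distributions thus has error at least $c\,\alpha(N)$ on the padded dataset. ∎
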